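# ON THE CLUSTER SETS OF CURRY'S STEEPEST DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study steepest descent with Curry's step, which stops at the first stationary point of the ray, for $C^1$ functions with a compact level set. Theorem 3 of [1] states that the iterates converge if the gradient has finitely many zeros. We prove this for two variables and show that it is false for every $n\ge3$. In those dimensions any finite set of two or more points is the cluster set, from an open set of starting points, for some $C^\infty$ function with just one further critical point. For $n\ge 3$ we also find all possible cluster sets. They are the nonempty compact sets that are boundaries of connected open sets.

---

Let $E_n$ be Euclidean space with inner product $[\cdot,\cdot]$. Let $f$ be of class $C^1$ on $E_n$, and suppose that $S=\{x:f(x)\le f(x_0)\}$ is compact. The *Curry sequence* from $x_0$ is given by $x_{k+1}=x_k-\rho_k\nabla f(x_k)$, where $\rho_k$ is the least positive zero of $\frac{d}{d\rho}f(x_k-\rho\nabla f(x_k))$. It stays at $x_k$ if $\nabla f(x_k)=0$. The values $f(x_k)$ decrease to a limit $L$, and $\nabla f$ vanishes at every cluster point ([2]; [1, Theorem 3]).

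For any bounded sequence $\{x_k\}$, let the *edge* $I_k$ be the closed segment from $x_k$ to $x_{k+1}$. Let $P$ be the polygon $\bigcup I_k$, let $K$ be the set of cluster points, and put
$$\Gamma=\bigcap_m\overline{\bigcup_{k\ge m}I_k}.$$
Then $\Gamma$ is compact and connected, $K\subset\Gamma$, and $\bar P=P\cup\Gamma$. For a Curry sequence $f=L$ on $\Gamma$. If the sequence never stops, $f$ decreases strictly along $P$, so $f>L$ on $P$.

Theorem 3 of [1] also asserts, by reference to part (b) of its Theorem 1, that $\{x_k\}$ converges when $\nabla f$ has finitely many zeros on $S$. The argument for that conclusion needs $\|x_{k+1}-x_k\|\to0$, which is not verified there for Curry's step. Ortega and Rheinboldt [3, §14.1] obtain it under the added hypothesis that $f$ is constant on no segment. Bounded nonconvergent sequences of exact steepest descent were constructed by Gonzaga [4] and, with any finite order of smoothness, by Bolte and Pauwels [5]. Their functions are convex and have a continuum of minimizers, so they do not decide the assertion. I know of no earlier result that does.

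In the plane the added hypothesis is unnecessary.

**Theorem 1 (Two Variables).** *Let $n=2$, let $f$ be $C^1$ with $S$ compact, and let $\{x_k\}$ be its Curry sequence. Then:*

*(a) $\nabla f=0$ on all of $\Gamma$.*

*(b) If the zeros of $\nabla f$ on $S$ form a totally disconnected set, in particular a finite set, then $\{x_k\}$ converges.*

**Proof.** (a) We may assume that the sequence never stops. Suppose $y\in\Gamma$ and $\nabla f(y)\ne0$. Along a subsequence, $x_k\to p$ and $x_{k+1}\to q$, with $y$ on the segment from $p$ to $q$. This segment lies in $\Gamma$. Since $\nabla f(p)=0$, we have $p\ne q$.

Take coordinates with $p=(0,0)$ and $q=(l,0)$, $l>0$. For large $k$ in the subsequence, $I_k$ lies on the graph of $h_k(t)=\alpha_k+\beta_kt$, and $\eta_k=|\alpha_k|+|\beta_k|\to0$. Each fixed $t\in(0,l)$ satisfies $(t,h_k(t))\in I_k$ for large $k$. As $f>L$ on $I_k$ and $f(t,0)=L$, we have $\eta_k\ne0$. Along a further subsequence, $h_k/\eta_k$ tends to a nonzero affine function $h$. By the mean value theorem,
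$$\frac{f(t,h_k(t))-L}{\eta_k}\longrightarrow h(t)\,\partial_2f(t,0),\qquad 0<t<l .$$

The limit is nonnegative. It is nonincreasing in $t$, because $f$ decreases along $I_k$. It tends to $0$ as $t\to0$, because $\nabla f(p)=0$. It therefore vanishes identically. Since $h$ has at most one zero, $\partial_2f(t,0)=0$ on $[0,l]$. Also $\partial_1f(t,0)=0$ there, since $f(t,0)=L$. This contradicts $\nabla f(y)\neq0$.

(b) By (a), the connected set $\Gamma$ is a single point. Q.E.D.

In higher dimensions we draw the polygon first and then fit a function to it. Smooth will mean $C^\infty$. Positive numbers *decrease rapidly* if each lies below a suitable positive bound depending on its predecessors. A series of compactly supported smooth functions with such coefficients converges uniformly with all derivatives. We write $\psi$ for a smooth function that vanishes on a long interval $[0,R']$, has $\psi''>0$ beyond it, and has $\psi'(r)=2r$ for large $r$.

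Call a bounded polygon *simple* if its edges have positive length, it never returns to a point it has left, and it misses $\Gamma$. Let $a_k$ be the unit direction of $I_k$, and put
$$I_{-1}=\{x_0\},\qquad N_k=\Gamma\cup\bigcup_{|j-k|\ge2}I_j,\qquad Z=K\cup\{x_0,x_1,\dots\}.$$
The sets $N_k$ and $Z$ are compact, and $N_k$ misses $I_k$. The vertices are the centers of disjoint closed balls, with radii tending to $0$, each of which meets $\bar P$ only in the edges at its center. We call these *vertex balls*. A *track* is a simple polygon whose consecutive edges are perpendicular.

When $n\ge3$, a corner of a simple polygon can be *squared*. Suppose the polygon enters a vertex $y$ in the unit direction $a$ and leaves it in the unit direction $b$. Choose a unit vector $\nu$ perpendicular to both. For small $r$, replace the part between $y-ra$ and $y+rb$ by the detour through
$$y-ra,\qquad y-ra+r\nu,\qquad y+rb+r\nu,\qquad y+rb. \tag{1}$$
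The successive directions are now $a,\nu,a+b,-\nu,b$, each perpendicular to the next. If all detours stay in vertex balls, the polygon remains simple, and $K$ and $\Gamma$ are unchanged.

**Lemma.** *Let $\{x_k\}$ be a track. Let $F_k$ be smooth functions with compact support such that:*

*(i) the support of $F_k$ misses $N_k$;*

*(ii) $F_k(x_k+s(x_{k+1}-x_k))=(1-s)^2$ for $0\le s\le1$, and $F_k$ and $\nabla F_k$ vanish on $I_{k+1}$;*

*(iii) $\nabla F_k(x_k)$ is parallel to $a_k$.*

*Let $c_k$ decrease rapidly. For any smooth $G$ with $G=0$ on $P$ and $\nabla G=0$ on $Z$, put $f=G+\sum c_kF_k$. Then:*

*(a) $\{x_k\}$ is the Curry sequence of $f$ from $x_0$, and each step ends at a strict local minimum on its ray. Moreover $\nabla f\ne0$ on $P$, and $\nabla f=\nabla G$ on $\Gamma$.*

*(b) If $a_0,\dots,a_{n-1}$ are mutually perpendicular, $f$ can be smoothly altered near $x_0,\dots,x_n$ so that every Curry sequence starting near $x_0$ reaches $x_n$ in $n$ steps. The alteration preserves (a) and the set of zeros of $\nabla f$.*

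**Proof.** (a) By (i) and (ii), $\nabla f(x_k)=c_k\nabla F_k(x_k)$, which is a negative multiple of $a_k$. On $I_k$ we have $f=c_k(1-s)^2+c_{k+1}F_{k+1}$. The $s$-derivative of $F_{k+1}$ vanishes at $s=1$, because $a_{k+1}\perp a_k$. Its absolute value is therefore at most $M_k(1-s)$ for some $M_k$.

Require $c_{k+1}M_k\le c_k$. Then $df/ds\le-c_k(1-s)$ on $I_k$, with equality at $s=1$. So the first zero is $s=1$, and the second derivative there is positive. Finally, each $F_k$ vanishes near $\Gamma$.

(b) Let $q_0$ be the affine Taylor polynomial of $f$ at $x_0$. For $1\le k\le n$ let $\kappa_k>0$ be the second derivative of $f$ at $x_k$ in the direction $a_{k-1}$, and put
$$q_k(x)=f(x_k)+[\nabla f(x_k),x-x_k]+\tfrac12\kappa_k[a_{k-1},x-x_k]^2 .$$
Add to $f$ the terms $\omega((x-x_k)/r)(q_k-f)$, $0\le k\le n$, where $\omega$ is a cutoff equal to $1$ near $0$ and supported in the unit ball.

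The gradient changes by $O(r)$, and only near points where it is nonzero. For small $r$, therefore, no zero appears, and the derivative along $I_k$ stays negative near $x_k$. On $I_{k-1}$, at distance $t\le r$ from $x_k$, the difference $q_k-f$ is $O(t^3)$ with derivative $O(t^2)$. So the derivative $-\kappa_kt+O(t^2)$ of $f$ along that edge changes by only $O(rt)$. Thus (a) persists.

Now let $k<n$, let $h$ be small, and suppose $\nabla f(x_k+h)=\nabla f(x_k)$. This holds for all small $h$ when $k=0$. The ray from $x_k+h$ has direction $a_k$. By continuity, the derivative of $f$ along it is negative until it enters a fixed ball about $x_{k+1}$ on which $f=q_{k+1}$. There the derivative equals $\kappa_{k+1}[a_k,x-x_{k+1}]$. The next iterate is therefore
$$x_{k+1}+h-[h,a_k]a_k,$$
and the gradient at this point is $\nabla f(x_{k+1})$. After $n$ steps every component of $h$ has been removed. Q.E.D.

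Functions satisfying (i)–(iii) always exist. We may take
$$F_k(x)=\chi_k(x)\,[a_k,x-x_{k+1}]^2/\|x_{k+1}-x_k\|^2, \tag{2}$$
where $\chi_k\ge0$ equals $1$ near $I_k$ and has its support off $N_k$ and within distance $1$ of $I_k$. With $G=0$, however, all of $\Gamma$ would be critical. The remaining work is to remove the unwanted zeros.

**Theorem 2 (Finitely Many Zeros).** *Let $n\ge3$, and let $K\subset E_n$ be any finite set of two or more points. There is a $C^\infty$ function $f$, with bounded second derivatives and compact level sets, such that:*

*(a) the zeros of $\nabla f$ are the points of $K$ and one other point, the minimizer of $f$;*

*(b) for every start in some nonempty open set, the cluster set of the Curry sequence is $K$.*

**Proof.** *Step 1. The track.* We construct a track with cluster set $K$ and with its first $n$ edges mutually perpendicular. We also find an orthogonal projection $\pi$ onto a hyperplane with these properties:

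(P1) $\pi$ is one-to-one on $\bar P$.

(P2) Consecutive edges have nonparallel projections.

(P3) Near each point of $\bar P\setminus Z$, the set $\bar P$ lies in a line or a two-dimensional plane on which $\pi$ is one-to-one.

Choose axes so that the points of $K$ have distinct first coordinates, and join them in increasing order by a polygon $\Lambda$. Form $\Lambda'$ by prefixing $n$ mutually perpendicular edges along which the first coordinate increases. Let $e$ be the second coordinate vector. Run forward along $\Lambda'+e$, step across to $\Lambda+e/2$, run backward along it, step across to $\Lambda+e/4$, and so on. This polygon is simple, with cluster set $K$ and $\Gamma=\Lambda$.

Its closure lies in $M=\Lambda'+\mathbb Re$. On $M$ the last coordinate is a Lipschitz function of the first. Hence the orthogonal projection $\pi$ along any unit vector $v$ close to the last coordinate vector is one-to-one on $M$.

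We square the corners at all vertices after $x_{n-1}$. Only finitely many pairs $(a,b)$ occur; fix $\nu$, up to sign, for each. Choose $v$ outside the planes spanned by $\nu$ and one of $a,b,a+b$, and outside those spanned by two of the first $n$ directions. This gives (P2).

For each pair $(a,b)$ there is a linear functional $\lambda$ with $\lambda(v)=\lambda(a+b)=0$ and $\lambda(\nu)\ne0$. Choose its sign so that $\lambda(a)\ge0$, and then the sign of $\nu$ so that $\lambda(\nu)>0$. The two ends of the detour (1) have the same value of $\lambda$. The rest of the detour has larger values, while the retained parts of the two old edges do not. Since $\lambda(x)$ depends only on $\pi x$, their projections meet only at the two ends. On the detour itself $\pi$ is one-to-one, by the choice of $v$.

Take the detours so small that their projections lie in vertex balls of the projected polygon. Then (P1) holds. Property (P3) is clear in the interior of an edge. Near a point of $\Lambda\setminus K$ there are no detours, and $\bar P$ lies in one flat piece of $M$.

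From now on write $x=(u,z)$ with $u=\pi x$ and $z=[v,x]$. By compactness, $\pi$ is a homeomorphism of $\bar P$ onto its image. Choose $R$ so that $\bar P$ and its vertex balls lie in $B=\{\|u\|<R,\ |z|<R\}$.

*Step 2. Functions increasing in $z$.* Call a smooth function $g$ *admissible* if $\partial_zg\ge0$, $g=z$ outside $B$, $g=0$ on $\bar P$, and $g=0$ near $Z$. We claim that for each $x^*\notin Z$ some admissible $g$ has $\partial_zg(x^*)>0$.

Given $(u_0,z_0)\in\bar P$, we define a function $\gamma$ on $O\times\mathbb R$, where $O$ is a small neighborhood of $u_0$ in $\{\|u\|<R\}$. In both cases below, $\tau$ is smooth and nondecreasing, with $\tau(z)=z$ for $|z|\ge R$.

If $(u_0,z_0)\in Z$, let $\tau$ vanish on a short closed interval about $z_0$ and have $\tau'>0$ elsewhere. Put $\gamma=\tau(z)$. Take $O$ so small that the heights of $\bar P$ over $O$ are interior to that interval.

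If $(u_0,z_0)\notin Z$, take $O$ disjoint from $\pi Z$. By (P3) we may assume that $\bar P$ lies, over $O$, in the graph of an affine function $\zeta(u)$. Choose $\tau$ with $\tau'>0$ and $\tau(z_0)=0$, and a cutoff $\omega$ supported in $(-R,R)$ and equal to $1$ near $z_0$. Put
$$\gamma=\tau(z)-\tau(\zeta(u))\,\omega(z).$$
For small $O$ this vanishes on the graph and has $\partial_z\gamma>0$.

Over the complement of $\pi\bar P$ put $\gamma=z$. Any gluing of these functions by a finite partition of unity in $u$ alone is admissible. We can give positive weight at $\pi x^*$ to a function with $\partial_z\gamma(x^*)>0$. If $\pi x^*\in\pi Z$, this only requires an interval that excludes the height of $x^*$. The claim follows.

Select admissible $g_1,g_2,\dots$ such that the open sets $\{\partial_zg_i>0\}$ cover $E_n\setminus Z$.

*Step 3. The functions $F_k$.* Fix $k$. By (P2) there are affine functions $\ell_1,\ell_2$ of $u$ with
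$$\ell_1=1\text{ on }\pi I_{k-1},\quad \ell_1(\pi x_{k+1})=0,\qquad \ell_2=0\text{ on }\pi I_{k+1},\quad \ell_2(\pi x_k)=1 .$$
By (P1) there are compactly supported smooth functions $\varphi_1,\varphi_2$ of $u$ whose sum is $1$ near $\pi I_k$, and whose supports miss $\pi(N_k\cup I_{k+1})$ and $\pi(N_k\cup I_{k-1})$ respectively. Fix, for all $k$, a smooth compactly supported $\chi$ with $\chi=1$ on $[-R,R]$ and $|\chi'|\le1$. Put
$$H_k(u)=\varphi_1\ell_1^2+\varphi_2\ell_2^2,\qquad \Phi_k(x)=\chi(z)H_k(u).$$
Then $\Phi_k$ satisfies (i) and (ii). Its gradient at $x_k$ is perpendicular to $I_{k-1}$. So it has the form $-\mu_k(a_k+w_k)$, where $\mu_k>0$ and $w_k$ is perpendicular to both $I_{k-1}$ and $I_k$.

We remove $w_k$ by a local shear. Multiply the vector field $-[w_k,x-x_k]a_k$ by a cutoff that equals $1$ near $x_k$ and is supported inside the vertex ball. The time-one map of the resulting field fixes $\bar P$ pointwise. Its derivative at $x_k$ is $h\mapsto h-[w_k,h]a_k$.

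Let $\Psi$ equal these maps on the vertex balls and the identity elsewhere. The balls shrink and accumulate only at $K$. Hence $\Psi$ is a homeomorphism of $E_n$ that fixes $\bar P$ and is a diffeomorphism of $E_n\setminus K$. If a smooth function vanishes near $K$, so does its composition with $\Psi$, and that composition is therefore smooth. This applies to every $\Phi_k$ and every $g_i$.

Put $F_k=\Phi_k\circ\Psi$. Conditions (i) and (ii) persist. The chain rule gives $\nabla F_k(x_k)=-\mu_ka_k$, which is (iii). Note that $\Psi$ has been fixed before any coefficients are chosen.

*Step 4. The zeros.* Choose $\epsilon_i>0$ with sum $1$ so that both $\sum\epsilon_ig_i$ and $G=\sum\epsilon_i\,g_i\circ\Psi$ converge with all derivatives. Then $G=0$ on $P$ and $\nabla G=0$ on $Z$. Let $c_k$ decrease so rapidly that the Lemma applies, $\sum c_kH_k$ converges with all derivatives, and $\sum c_k\max|H_k|<1$. The function of the Lemma is $f=g\circ\Psi$, where $g=\sum\epsilon_ig_i+\sum c_k\Phi_k$. We have
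$$\partial_zg=\sum\epsilon_i\,\partial_zg_i+\chi'(z)\sum c_kH_k(u).$$

For $|z|\le R$ the second term vanishes, and the first is positive off $Z$. For $|z|\ge R$ the first term is $1$, and the second is less than $1$ in absolute value. Thus $\nabla g\ne0$ off $Z$, and so $\nabla f\ne0$ off $Z$. By the Lemma, $\nabla f$ is nonzero at the vertices and zero on $K$. Its zeros are therefore exactly the points of $K$, and $f=0$ there.

Make the alteration in part (b) of the Lemma. We still have $f=z$ for $\|x\|\ge R'$, if $R'$ is large. Finally add $\psi(\|x\|)$. This leaves our sequences unchanged, makes the level sets compact, and keeps the second derivatives bounded. For $\|x\|\ge R'$ the gradient is $v+\psi'(\|x\|)x/\|x\|$, which has exactly one zero. Since $f(-R'v)<0$, that zero is the minimizer. Q.E.D.

**Remarks**

1. The extra zero cannot be avoided. If a point of $K$ minimized $f$, every point of the continuum $\Gamma$ would do so, and there would be infinitely many zeros.

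2. The function cannot be made real analytic. If the steps do not tend to $0$, then $f=L$ on a segment. An analytic $f$ would equal $L$ on the whole line, and $S$ would not be compact.

3. Each step in Theorem 2 ends at the first local minimum on its ray. For a suitable pair of points in $E_3$ it can also be made to end at the unique global minimum on the ray. One function then contradicts the convergence assertion in both Theorem 2 and Theorem 3 of [1].

   To see this, put $\alpha_j=(-1)^j(1+2^{-j})$ and $\beta_j=(-1)^j2^{-j}$. In the plane $z=0$ take the spiral track $x_{2j}=(\alpha_j,\beta_j)$, $x_{2j+1}=(\alpha_{j+1},\beta_j)$. Its cluster points are $(\pm1,0)$. Form $F(u)=\sum c_kF_k(u)<1/2$ from (2) in that plane. Let $H(u)$ and $D(u)$ be smooth, with values in $[0,1]$, equal to $1$ outside a disc, and with zero sets $\bar P$ and $Z$ respectively. Let $\theta$ be smooth and nondecreasing, with $\theta(0)=0$, $\theta>0$ on $(0,\infty)$, and $\theta=1$ on $[1,\infty)$. With $\chi$ as in Step 3 for $R=1$, put
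   $$f=\chi(z)\big(F(u)+\tfrac12H(u)\big)+z\,\theta\big(D(u)+z^2\big)+\psi(\|x\|).$$
   Part (a) of the Lemma applies. Where $\psi=0$ we have $\partial_zf>0$ off $Z$. Elsewhere $f=\frac12\chi(z)+z+\psi(\|x\|)$, whose gradient has one zero. So $\nabla f$ has exactly three zeros.

   On the $k$th ray just beyond $x_{k+1}$, we have $f\ge c_k(1-s)^2+c_{k+1}F_{k+1}$ with $F_{k+1}=1+O((1-s)^2)$. This exceeds $f(x_{k+1})=c_{k+1}$ on a fixed interval $1<s\le1+\delta_k$, once $c_{k+1}$ is small. The part $s\ge1+\delta_k$ of the ray misses $\Gamma$ and all later edges. Hence $\frac12H+\sum_{j\le k}c_jF_j$ has a positive infimum there, and we take $c_{k+1}$ below it.

When the steps of a bounded sequence tend to $0$, its cluster set is connected, as Ostrowski observed [6]. For Curry's step the exact restriction is much weaker.

**Theorem 3 (Cluster Sets).** *Let $n\ge3$, and let $K\subset E_n$ be nonempty and compact. The following are equivalent.*

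*(a) $K$ is the cluster set of a Curry sequence for some $C^1$ function with $S$ compact.*

*(b) $K$ is the boundary of a connected open set.*

*(c) There is a $C^\infty$ function with compact level sets, whose gradient has at most countably many zeros outside $K$, such that $K$ is the cluster set of the Curry sequence from every start in some nonempty open set.*

**Proof.** Plainly (c) implies (a). Assume (a). If the sequence stops, $K$ is a point and is the boundary of its complement. Otherwise $f>L$ on $P$ and $f=L$ on $K$, so $P$ lies in one component $U$ of $E_n\setminus K$. Then $\partial U\subset K\subset\bar U\setminus U$, which gives (b).

Now let $K=\partial U$ with $U$ open and connected. We prove (c).

*Step 1. Bridges.* Let $d(x)$ be the distance from $x$ to $K$. For $x\in U$, the open ball $B_x$ with center $x$ and radius $d(x)$ lies in $U$. Put $U_0=U$ and $U_m=\{x\in U:d(x)<2^{-m}\}$ for $m\ge1$.

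Each $U_m$ has finitely many components. Indeed, a component $V\ne U$ has a boundary point in $U$, where $d=2^{-m}$. Move from a nearby point of $V$ toward its nearest point in $K$. We reach a point $y\in V$ with $d(y)=2^{-m-1}$, and then $B_y\subset V$. The bounded set $U_m$ has room for only finitely many disjoint balls of this size.

A *bridge* is an open segment in $U$ with both endpoints in $K$. Sufficiently near either endpoint it lies in a single component of $U_m$. We say that it *links* these two components. We claim that two components of $U_{m+1}$ lying in the same component $V$ of $U_m$ are connected by a finite chain of bridges, of lengths less than $2^{1-m}$ if $m\ge1$.

Divide the components of $U_{m+1}$ into classes according to whether such a chain connects them. For $x\in V$ and $p\in K\cap\partial B_x$, consider the lens
$$\{y\in B_x:\|y-p\|<2^{-m-1}\}.$$
It is nonempty and convex, and lies in $U_{m+1}$. For a given $x$, the components containing the lenses of two points $p,q$ are linked by the chord from $p$ to $q$, of length at most $2d(x)$. Thus $x$ determines a class.

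Suppose $x^{(i)}\to x$. Along a subsequence, nearest points $p^{(i)}\in K$ tend to some $p\in K\cap\partial B_x$, and the corresponding lenses eventually meet the lens of $(x,p)$. So the class is locally constant, and hence constant on $V$. A point of $V\cap U_{m+1}$ lies in its own lenses. This proves the claim.

For each $m\ge0$, select such a chain for each of the finitely many pairs of components concerned. Henceforth "bridge" means a selected bridge. By induction on $m$, any two components of $U_m$ are connected by a chain of bridges. Only finitely many bridges exceed any given positive length. Consequently the union of $K$ with any family of bridges is compact, and the bridges are locally finite in $U$. Distinct bridges have at most one common point.

For each bridge $J$, fix a unit vector $e_J$ that is parallel neither to $J$ nor to any plane spanned by $J$ and a bridge crossing it.

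*Step 2. The track.* Begin with $n$ short, mutually perpendicular edges in $U_1$ that miss the bridges. We extend the polygon by two kinds of move, neither of which meets a bridge or produces a self-intersection. Let the current endpoint lie in a component $V$ of $U_m$.

First, we can reach any nonempty open subset of $V$ by edges in $V$. Follow a chain of overlapping balls in $V$. Choose each new vertex in the next overlap, off every flat spanned by the current vertex and a bridge or an edge already drawn. These are countably many flats of dimension at most $2$, so the choice is possible.

Second, we can reach a component $V'$ linked to $V$ by a bridge $J$. Take a closed segment of $J$ running from $V$ to $V'$, and translate it by $\delta e_J$ with $0<\delta<2^{-m}$. For small $\delta$ the translate has its ends in $V$ and $V'$ and misses the polygon already drawn. By the choice of $e_J$ it also misses all bridges. Count it as already drawn, and use the first move to enter a ball in $V$ about its initial point $y$. Choose the last new vertex also off the flats spanned by $y$ and a bridge or an earlier edge. Join that vertex to $y$, and traverse the translate.

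At stage $m\ge1$, use these moves to place a vertex within $2^{-m}$ of each point of a finite $2^{-m}$-net of $K$, and finish in $U_{m+1}$. This is possible because $K=\partial U$. All vertices of the stage lie in $U_m$, and all its edges lie within $2^{-m}$ of $K$ or of a bridge. Hence the cluster set is $K$, the set $\Gamma$ lies in the union of $K$ and the bridges, and the polygon is simple.

Square the corners after $x_{n-1}$ by detours that miss the bridges. We obtain a track. Call the open edges that remain from translates of parts of $J$ the *companions* of $J$.

Suppose $y$ lies on $J$ and on no other bridge. Then near $y$, the set $\bar P$ is contained in $J$ and its companions. For $y$ is at positive distance from the edges of any finite number of stages, and the later edges other than companions of $J$ approach the compact union of $K$ and the other bridges.

*Step 3. The function.* Let $A_J$ be a nonconstant affine function vanishing on $J+\mathbb Re_J$. Let $C_J$ be the closure of what is left of $\bar P$ when $J$ and its companions are removed. Then $Z\subset C_J$. Choose a compactly supported smooth $b_J\ge0$ that vanishes on $C_J$ and is positive on $J\setminus C_J$. Choose also a bounded smooth $b\ge0$ whose zero set is $\bar P$. Such functions exist because every closed set is the zero set of a bounded nonnegative smooth function. Their gradients vanish wherever they do.

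With $\epsilon_J$ decreasing rapidly and $A$ any affine function, put
$$G=\psi(\|x\|)+\sum_J\epsilon_Jb_JA_J+bA .$$
Then $G=0$ on $P$ and $\nabla G=0$ on $Z$. Form $f$ by the Lemma, using (2). The $c_k$ do not depend on $A$, and $f$ has compact level sets.

There are no zeros of $\nabla f$ on $P$. If $y\in\Gamma$ lies on exactly one bridge $J$, then $y\notin C_J$, while $y\in C_{J'}$ for every other bridge $J'$. Therefore
$$\nabla f(y)=\epsilon_Jb_J(y)\nabla A_J\ne0 .$$
So the zeros in $\bar P\setminus K$ are among the countably many crossings of bridges.

For $x\notin\bar P$, the affine map $A\mapsto\nabla f(x)$ is onto $E_n$, since $b(x)>0$. By the parametric form of Sard's theorem, for almost every $A$ all zeros of $\nabla f$ outside $\bar P$ are nondegenerate. They are then isolated, and hence countable. Fix such an $A$ and apply part (b) of the Lemma. Q.E.D.

**Corollary.** *For $n\ge3$, every nonempty compact set with empty interior and connected complement is the cluster set of a Curry sequence for a $C^\infty$ function with compact level sets. So is the union of two distinct concentric spheres. The union of three is not a Curry cluster set for any $C^1$ function with $S$ compact.*

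**Proof.** The first set is the boundary of its complement, and the second is the boundary of a shell. A connected open set with boundary $K$ is a component of $E_n\setminus K$, and no such component borders on three concentric spheres. Q.E.D.

Theorem 3 fails for $n=2$, where we have not classified the cluster sets. In the plane all steps are parallel to two fixed perpendicular axes. So the three vertices of an acute triangle, for example, cannot form a cluster set.

## ACKNOWLEDGEMENT

The convergence statement for finitely many zeros is attributed in [1], for its Theorem 1, to Ostrowski. Prescribing the iterates and then fitting a function to them is a familiar device; see [5] and [7]. The form of Theorem 3 was suggested by Vinograd's description of the limit sets of planar flows as boundaries of simply connected regions [8].

## REFERENCES

[1] A. A. Goldstein. On steepest descent. Mathematical Note No. 394, Boeing Scientific Research Laboratories, 1965.

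[2] H. B. Curry. The method of steepest descent for non-linear minimization problems. Quarterly of Applied Math. 2, 258–261, 1944.

[3] J. M. Ortega and W. C. Rheinboldt. Iterative Solution of Nonlinear Equations in Several Variables. Academic Press, N.Y., 1970.

[4] C. C. Gonzaga. Two facts on the convergence of the Cauchy algorithm. J. Optim. Theory Appl. 107, 591–600, 2000.

[5] J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. Math. Programming 195, 553–603, 2022. arXiv:2001.07999.

[6] A. M. Ostrowski. Solution of Equations and Systems of Equations, 2nd ed. Academic Press, N.Y., 1966.

[7] W. F. Mascarenhas. The BFGS method with exact line searches fails for non-convex objective functions. Math. Programming 99, 49–61, 2004.

[8] R. E. Vinograd. On the limiting behavior of an unbounded integral curve (Russian). Moskov. Gos. Univ. Uč. Zap. 155, Mat. 5, 94–136, 1952.
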